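# Minimax scale selection for geometric medians on product manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric median on a product manifold depends on the relative scale of the factor metrics, and minimizing its objective over that scale is known to be degenerate. We show that *maximizing* a logarithmic criterion selects a scale with the smallest possible worst-case contamination bias. We work on products of Hadamard manifolds, with a compact convex family of possibly degenerate tangent metrics that is invariant under rotations of the curved factors. Bias is measured from the Fréchet mean of the inliers in the worst metric of the family, and $\sigma^2$ bounds the tangent variance of the inliers over the family and over all base points.

With a fraction $\varepsilon<1/2$ of added outliers, the median at the log-optimal scale has bias at most $\sigma/\sqrt{1-2\varepsilon}$. It needs no tuning, and no rule for selecting the scale of a median has a better guarantee. A Student-type variant that uses $\varepsilon$ has bias at most $\sigma\sqrt{\varepsilon/(1-2\varepsilon)}$, which is the exact minimax value among all estimators. Neither constant depends on the dimension, the curvature or the family. The variant is unique for product scales and in Euclidean space. For Euclidean data and the family of trace-one metrics, its guarantee is attained to any accuracy in polynomial time, and the log-optimal geometric median of means is sub-Gaussian.

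## 1 Introduction

The geometric median is the standard robust center for data on nonlinear spaces (Fletcher et al. 2009). It has breakdown point $1/2$ and is the basis of general methods for heavy-tailed data (Minsker 2015). Its bias, however, is far from optimal. In $\mathbb R^p$, a fraction $\varepsilon$ of outliers can move it by order $\varepsilon\sqrt p$ when the inliers have identity covariance (Lai et al. 2016). Dimension-free bias has been obtained by other methods, such as filtering and semidefinite programming (Diakonikolas et al. 2019).

On a product manifold the median also depends on a choice of metric (Park and You 2026). For two factors, You (2026) studies the distances
$$d_\alpha=\{\alpha d_1^2+(2-\alpha)d_2^2\}^{1/2},\qquad 0<\alpha<2 .$$
That paper proves that $E\,d_\alpha(m,Z)$ is concave in $\alpha$, so that joint minimization over $(m,\alpha)$ collapses to one factor. It proposes a sensitivity path, a calibrated scale and a balance equation as alternatives. It does not address which scale is best.

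We ask two questions. Which rule for selecting the scale gives the median its smallest worst-case bias? Can scale selection alone remove the dependence on the dimension?

The concavity that defeats minimization makes maximization well posed. We therefore select the scale that maximizes the mean logarithm of the distance to the center. This rule emphasizes the directions in which outliers lie, and so limits how hard they can pull in those directions. It answers both questions. We obtain the following results for products of Hadamard manifolds, with the families of scales and the spread $\sigma$ defined in Section 2.

1. **Limits of fixed and product scales.** With $K$ factors, a scale fixed in advance allows an error of order $\varepsilon\sqrt K$ in a single factor. No product scale, however selected, prevents a total error of that order.

2. **A minimax scale for the median.** A log-optimal median exists for every law. Its bias is at most $\sigma/\sqrt{1-2\varepsilon}$ for all $\varepsilon<1/2$ simultaneously, and no scale selection rule has a smaller constant.

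3. **The exact minimax bias.** With one more scale parameter, the same principle gives bias at most $\sigma\sqrt{\varepsilon/(1-2\varepsilon)}$, and no estimator does better. For product scales and in Euclidean space, the estimator is the unique location at a saddle point of one objective. In Euclidean space, the result determines the minimax bias in every norm under every compact, convex, downward closed covariance constraint with nonempty interior.

4. **Computation and sampling error.** For Euclidean data and trace-one metrics, we give a polynomial-time algorithm and sub-Gaussian deviation bounds.

The closest guarantees concern Euclidean means with $\operatorname{Cov}\preceq\sigma^2I$, in the stronger model where observations are replaced rather than added. Zhu et al. (2022) obtain error $O(\sigma\sqrt\varepsilon/(1-2\varepsilon))$ by filtering. Chen et al. (2024) reach the optimal order with a sum-of-squares program, and their proof gives $\sqrt8\,\sigma\sqrt{\varepsilon/(1-2\varepsilon)}$. Gupta et al. (2024) find the first-order constant as $\varepsilon\to0$ and show that it grows with the dimension. For added outliers, we find the exact value for every $\varepsilon$, and it does not depend on the dimension. For replacement, our estimator has constant $2$ in place of $\sqrt8$. This is the best constant valid for all $p$ and $\varepsilon$, and the bound also holds on curved spaces.

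Recent robust centers on manifolds include Huber means (Lee and Jung 2024) and Busemann medians (Jiang et al. 2026). We know of no exact minimax bias result in that setting. Minsker and Strawn (2023) bound the distance between the mean and the ordinary median independently of the dimension for particular classes of laws.

Several ingredients are classical. The optimality condition for the scale is that of the log-optimal portfolio (Kelly 1956; Bell and Cover 1988). Tyler (1987) *minimizes* the mean log distance under a determinant constraint, and Hettmansperger and Randles (2002) couple that estimate with the spatial median. Trace-one matrices occur as dual variables in Cheng et al. (2019) and Depersin and Lecué (2022). At a fixed metric, the equations in Section 5 are Student-type equations (Kent and Tyler 1991).

Section 2 sets up the problem, and Section 3 gives the negative results. Sections 4 and 5 develop the two estimators. Section 6 treats computation and finite samples, and Section 7 concludes. All proofs are in the appendices.

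## 2 Setup and families of scales

### 2.1 Product geometry

Let
$$\mathcal M=\mathbb R^{p_0}\times M_1\times\cdots\times M_K .$$
Each $(M_j,g_j)$ is a Hadamard manifold, that is, complete, simply connected and of nonpositive sectional curvature. It has dimension $p_j$ and distance $d_j$, and it may itself be flat. We allow $p_0=0$ or $K=0$, and put $p=\sum_jp_j\ge1$.

The unscaled product metric has norm $|\cdot|$ and distance $d$. On $\mathcal M$, and on each factor, the logarithm is globally defined and nonexpansive:
$$|\log_mz-\log_mz'|\le d(z,z'). \tag{1}$$
We identify each $T_m\mathcal M$ with $\mathbb R^p$, using the standard basis of $\mathbb R^{p_0}$ and a continuous orthonormal frame on each $M_j$.

A law $G$ with finite second moment has a unique Fréchet mean $\mu_G$ (Sturm 2003). It satisfies $b_G(\mu_G)=0$, where
$$b_G(m)=E_G\log_mZ .$$

### 2.2 Families of scales

A *scale* is a positive semidefinite $p\times p$ matrix $W$. We write $\langle u,v\rangle_W=u^\top Wv$ and $\|v\|_W^2=\langle v,v\rangle_W$. The following assumption is in force throughout.

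**Assumption 1 (Admissible family).** The family $\mathcal W$ is a compact convex set of scales that contains a positive definite matrix. It is invariant under $O(p_1)\times\cdots\times O(p_K)$ acting on the corresponding blocks.

The invariance makes the choice of frames irrelevant. It imposes nothing when $\mathcal M=\mathbb R^{p}$ and $K=0$. The family determines a norm, a loss and a spread:
$$\|v\|=\max_{W\in\mathcal W}\|v\|_W,\qquad D(m,z)=\|\log_mz\|,$$
$$v_G(m,W)=E_G\|\log_mZ-b_G(m)\|_W^2,\qquad \sigma(G)^2=\sup_{m\in\mathcal M,\ W\in\mathcal W}v_G(m,W).$$

**Lemma 2 (Geometry of the family).** The function $D$ is a metric, and $D(\gamma(t),\gamma(t'))=|t-t'|\,\|\dot\gamma(0)\|$ along every geodesic $\gamma$. If $G$ has finite second moment, then $\sigma(G)^2\le E_GD(\mu_G,Z)^2$, and for every $m$,
$$\langle b_G(m),\log_m\mu_G\rangle\ge d(m,\mu_G)^2,\qquad D(m,\mu_G)\le\|b_G(m)\|. \tag{2}$$

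Two families are of particular interest.

*Product scales.* Let $p_0=0$ and $W=w_1g_1\oplus\cdots\oplus w_Kg_K$. The vector $w$ ranges over a compact convex subset of $[0,\infty)^K$ that contains a positive vector. Put $d_w^2=\sum_jw_jd_j^2$. Applying (1) on each factor shows that the supremum defining $\sigma(G)$ is attained at $m=\mu_G$. Hence
$$D=\max_wd_w,\qquad \sigma(G)^2=\max_wE_Gd_w(\mu_G,Z)^2 .$$
For the unit simplex, these are the largest factor error and the largest factor Fréchet variance.

*The spectral family.* Let $\mathcal W=\{W\succeq0:\operatorname{tr}W=1\}$. Then
$$D=d,\qquad \sigma(G)^2=\sup_m\|\operatorname{Cov}_G(\log_mZ)\|_{\rm op}.$$
In Euclidean space, $\sigma(G)^2$ is the largest eigenvalue of the covariance. In general, (1) bounds it by the largest variance of a $1$-Lipschitz function of $Z$. If the factors are independent, the tangent covariance is block diagonal. In that case $\sigma(G)^2$ is at most the largest factor Fréchet variance, whatever the value of $K$.

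### 2.3 Medians and contamination bias

Let $Z\sim P$, where $P$ is an arbitrary Borel probability measure, possibly empirical. Unlabelled expectations refer to $P$. We write $y=\log_mZ$ when $m$ is clear.

A point $m$ is a *$W$-median* of $P$ if there is an integrable score $\psi=\psi(Z)\in\mathbb R^p$ with
$$y=\|y\|_W\,\psi\ \text{ and }\ \|\psi\|_W\le1\ \text{ a.s.},\qquad E\psi=0. \tag{3}$$
Thus $\psi=y/\|y\|_W$ away from $Z=m$, and $\psi(m)$ is the usual subgradient term.

For a positive product scale, or a positive definite scale in Euclidean space, (3) is the first-order condition that characterizes the geometric median. For a general scale on a curved space, it says that $0$ is a median of the tangent data. For singular $W$, we still require $E\psi=0$ in every direction, so no factor is discarded.

We call $G$ an *$\varepsilon$-inlier law* of $P$ if $G$ has finite second moment and $(1-\varepsilon)G\le P$. This is Huber's model $P=(1-\varepsilon)G+\varepsilon H$ with $H$ arbitrary. The worst-case bias of a map $T$ from laws to points is
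$$B(T,\varepsilon)=\sup\{D(T(P),\mu_G):\ G\text{ is an $\varepsilon$-inlier law of }P,\ \sigma(G)\le1\}.$$

## 3 Why fixed scales and product scales fall short

Both obstructions already appear on a product of lines.

**Proposition 3 (Growth with the number of factors).** Let $K\ge2$ and $0<\varepsilon<1/2$. Let $G$ be uniform on $\{-1,1\}^K$, so that it has mean $0$ and covariance $I$.

(a) For each $w\in(0,\infty)^K$, there is a point $z$ such that the $d_w$-median $m$ of $(1-\varepsilon)G+\varepsilon\delta_z$ satisfies $\max_j|m_j|\ge\varepsilon\sqrt{K-1}$.

(b) For $z=(1,\dots,1)$ and every $w\in(0,\infty)^K$, that median satisfies $|m|\ge\varepsilon\sqrt K$.

By part (a), the scale must depend on the data if every factor is to be protected. Part (b) covers the whole sensitivity path, and hence every calibrated or balanced point on it. Controlling the total error therefore requires scales that mix the factors, as the spectral family does.

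## 4 Approach I: the log-optimal median

### 4.1 The log-optimal scale at a fixed location

Fix $m$ and a smoothing radius $s>0$. We call $W\in\mathcal W$ *log-optimal at $(m,s)$* if it maximizes the concave function
$$J(W)=E\log\frac{s^2+\|y\|_W^2}{s^2+\|y\|^2}\in[-\infty,0].$$
The denominator only removes the need for moment assumptions. For a maximizer $W$, set
$$r=(s^2+\|y\|_W^2)^{1/2},\qquad \omega=s^2/r^2,\qquad \tau(m,s)=1-E\omega .$$

**Lemma 4 (Log-optimal scales).**

(a) A log-optimal scale exists. A scale $W\in\mathcal W$ is log-optimal if and only if
$$E\,\frac{s^2+\|y\|_V^2}{s^2+\|y\|_W^2}\le1\qquad\text{for all }V\in\mathcal W. \tag{4}$$
All log-optimal scales give the same $r$ almost surely.

(b) The quantities $E[y/r]$, $E[\omega y]$ and $\tau$ are continuous in $(m,s)$.

(c) If $P\ne\delta_m$, then $\tau(m,s)$ decreases strictly from $1-P(\{m\})$ to $0$ as $s$ runs over $(0,\infty)$. The product $s^2\tau(m,s)$ is nondecreasing in $s$.

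### 4.2 Existence and minimax bias

Letting $s\to0$ in (4) suggests a definition. A point $m$ is a *log-optimal median* of $P$ if it satisfies (3) for some $W\in\mathcal W$, with a score such that
$$E\|\psi\|_V^2\le1\qquad\text{for all }V\in\mathcal W. \tag{5}$$
If $P(\{m\})=0$, Jensen's inequality turns (5) into $E\log(\|y\|_V/\|y\|_W)\le0$. Thus $W$ maximizes the mean log distance.

The score of any median has unit length in its own metric. Condition (5) says that this score also has at most unit mean square in every other metric of the family.

For two factors there is a simple link with You (2026), whose balance function is
$$H_\alpha(m)=E\,\frac{\alpha d_1^2-(2-\alpha)d_2^2}{\alpha d_1^2+(2-\alpha)d_2^2}.$$
The balanced scale solves $H_\alpha(m)=0$. When there is no atom at $m$, an interior log-optimal scale solves $H_\alpha(m)=\alpha-1$.

**Theorem 5 (Minimax scale selection).**

(a) Every law $P$ has a log-optimal median.

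(b) Let $m$ be any log-optimal median, with scale $W$. For every $\varepsilon\in[0,1/2)$ and every $\varepsilon$-inlier law $G$ of $P$,
$$D(m,\mu_G)^2\le\frac{v_G(m,W)}{1-2\varepsilon}\le\frac{\sigma(G)^2}{1-2\varepsilon}. \tag{6}$$

(c) Suppose that each $T(P)$ is a $W$-median of $P$, for a scale $W$ that may depend on $P$ in any way. Then $B(T,\varepsilon)\ge(1-2\varepsilon)^{-1/2}$ for every $\varepsilon\in[0,1/2)$.

The log-optimal median therefore has exactly the worst-case bias of the median on the real line. In the examples of Proposition 3, the simplex family bounds every factor error by $(1-2\varepsilon)^{-1/2}$. The spectral family gives the same bound for the total error.

For $\varepsilon=0$ and the Euclidean spectral family, (6) reads $|m-\mu|^2\le\|\operatorname{Cov}Z\|_{\rm op}$. This extends the mean–median inequality of Hotelling and Solomons (1932) to every dimension, with the same constant.

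## 5 Approach II: a saddle point in location and scale

A median can differ from the mean even without outliers, so (6) does not vanish as $\varepsilon\to0$. We close this gap by keeping $s$ positive and estimating it.

### 5.1 The estimating equations

Fix $\varepsilon\in(0,1/2)$ and write
$$\kappa_\varepsilon=\sqrt{\frac{\varepsilon}{1-2\varepsilon}} .$$
If $P$ has an atom of mass at least $1-\varepsilon$, we call that atom its *$\varepsilon$-center*. Otherwise, an $\varepsilon$-center is a point $m$ for which there are $s>0$ and $W\in\mathcal W$ such that $\omega=s^2/(s^2+\|y\|_W^2)$ satisfies
$$E[\omega y]=0, \tag{7}$$
$$E\omega=1-\varepsilon,\qquad E[\omega\|y\|_V^2]\le\varepsilon s^2\quad\text{for all }V\in\mathcal W. \tag{8}$$
Condition (8) says that $W$ is log-optimal at $(m,s)$ and that $\tau(m,s)=\varepsilon$. The definition uses $\varepsilon$ but not $\sigma$.

The central inequality holds at every location, whether or not (7) is satisfied.

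**Lemma 6 (One-step inequality).** Suppose that (8) holds at $m$, and put $c(m)=E[\omega y]/(1-\varepsilon)$. For every $\varepsilon$-inlier law $G$ of $P$,
$$\|c(m)-b_G(m)\|^2\le\frac{\varepsilon}{1-\varepsilon}\big\{v_G(m,W)+\|b_G(m)\|^2\big\}. \tag{9}$$

The proof is a chi-square comparison in the manner of Chapman and Robbins (1951). The form of the weights bounds the divergence by a multiple of $s^{-2}$. Log-optimality bounds the weighted second moment by a multiple of $s^2$. The unknown radius cancels in the product.

### 5.2 Exact minimax bias

**Theorem 7 (Minimax bias among all estimators).** Let $0<\varepsilon<1/2$. Every law $P$ has an $\varepsilon$-center. For every $\varepsilon$-center $m$ and every $\varepsilon$-inlier law $G$ of $P$,
$$D(m,\mu_G)\le\|b_G(m)\|\le\kappa_\varepsilon\,\sigma(G). \tag{10}$$
Moreover, with the infimum taken over all maps from laws to points,
$$\inf_TB(T,\varepsilon)=\sqrt{\frac{\varepsilon}{1-2\varepsilon}} .$$

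The lower bound is the usual two-point argument on a single geodesic. The theorem says that dimension, nonpositive curvature and the choice of family add nothing to it.

In Euclidean space the family can be matched to a given covariance constraint. One estimator is then minimax for all norms at once.

**Corollary 8 (Convex covariance constraints).** Let $\mathcal M=\mathbb R^p$. Let $\mathcal C$ be a compact convex set of positive semidefinite matrices that contains a positive definite matrix. Assume that $0\preceq A\preceq A'\in\mathcal C$ implies $A\in\mathcal C$. For every even quasiconvex loss $\ell$ and every $0<\varepsilon<1/2$,
$$\inf_T\ \sup_{\operatorname{Cov}(G)\in\mathcal C,\ H}\ \ell\big(T((1-\varepsilon)G+\varepsilon H)-\mu_G\big)=\sup_{uu^\top\in\mathcal C}\ell(\kappa_\varepsilon u).$$
The infimum is attained, for all such losses simultaneously, by the $\varepsilon$-center for
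$$\mathcal W=\{W\succeq0:\operatorname{tr}(WA)\le1\text{ for all }A\in\mathcal C\}.$$

The same estimator also tolerates the replacement of inliers, on any $\mathcal M$.

**Corollary 9 (Replacement contamination).** Let $G$ have finite second moment, and let the total variation distance between $P$ and $G$ be at most $\varepsilon\in(0,1/2)$. Every $\varepsilon$-center $m$ of $P$ satisfies
$$D(m,\mu_G)\le\frac{1+\sqrt{1-2\varepsilon}}{\sqrt{1-\varepsilon}}\,\kappa_\varepsilon\sigma(G)\le2\kappa_\varepsilon\sigma(G).$$

For the Euclidean spectral family, Gupta et al. (2024, Theorem 1.2) prove the lower bound $(1+O(\varepsilon))\sqrt{2p/(p+1)}\sqrt{2\varepsilon}\,\sigma$ in this model. No estimator can therefore replace $2$ by a smaller universal constant.

### 5.3 Joint identification and uniqueness

Call the family *split* if all its members have the form $W_0\oplus w_1g_1\oplus\cdots\oplus w_Kg_K$, with $W_0$ acting on $\mathbb R^{p_0}$. This includes product scales and every Euclidean family. For a split family, $d_W(m,z)=\|\log_mz\|_W$ is a pseudometric. Fix $o\in\mathcal M$ and define
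$$L(m,s;W)=E\log\frac{s^2+d_W(m,Z)^2}{1+d(o,Z)^2}-2(1-\varepsilon)\log s .$$

**Theorem 10 (Saddle point and uniqueness).** Let $\mathcal W$ be split and $0<\varepsilon<1/2$. Suppose that $P$ has no atom of mass at least $1-\varepsilon$. Every solution $(m,s,W)$ of (7)–(8) satisfies
$$L(m,s;V)\le L(m,s;W)\le L(m',s';W)$$
for all $V\in\mathcal W$, $m'\in\mathcal M$ and $s'>0$. All solutions have the same $m$, the same $s$ and, almost surely, the same weights $\omega$.

Location and relative scale can thus be learned from a single objective, provided that the relative scale is the maximizing variable.

## 6 Computation and finite-sample guarantees

In this section $\mathcal M=\mathbb R^p$.

### 6.1 A reweighting algorithm

Suppose that $P$ has no atom of mass at least $1-\varepsilon$. By Lemma 4, condition (8) determines weights $\omega_t$ at any location $m_t$. Consider the iteration
$$m_{t+1}=\frac{E[\omega_tZ]}{1-\varepsilon}.$$

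**Theorem 11 (Reaching the minimax bound).** Let $0<\varepsilon<1/2$.

(a) Under the atom condition above, for every family, every starting point and every $\varepsilon$-inlier law $G$,
$$\|m_t-\mu_G\|^2\le\kappa_\varepsilon^2\sigma(G)^2+\Big(\frac{\varepsilon}{1-\varepsilon}\Big)^t\|m_0-\mu_G\|^2 .$$

(b) Take the spectral family. Let $P$ be the empirical law of $n$ rational points, let $\varepsilon n$ be an integer, and let $0<\zeta<1$. In time polynomial in the input length and $\log(1/\zeta)$, one can compute $m$ such that $|m-\mu_G|\le\kappa_\varepsilon\sigma(G)+\zeta$ for every $\varepsilon$-inlier law $G$ of $P$.

Dalalyan and Minasyan (2022) also alternate a convex program with a weighted mean. Their recursion contracts for $\varepsilon<(5-\sqrt5)/10$. The weights in (8) give contraction for all $\varepsilon<1/2$, and the limiting bound is the minimax value.

### 6.2 Deviation bounds

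Take the spectral family. Let $G$ have mean $\mu$ and covariance $\Sigma\ne0$, and put
$$\sigma^2=\|\Sigma\|_{\rm op},\qquad \delta_n(t)=\sqrt{\operatorname{tr}\Sigma/n}+\sigma\sqrt{t/n}.$$
This is the sub-Gaussian rate of Lugosi and Mendelson (2019). The letter $C$ denotes universal constants.

**Theorem 12 (Finite samples).**

(a) Suppose that $n$ data points consist of $N\ge(1-\varepsilon)n$ independent draws from $G$ and $n-N$ arbitrary points, which may depend on those draws. Let $t>0$, $\eta\ge8t/n$ and $\varepsilon+2\eta<1/2$. With probability at least $1-2e^{-t}$, the empirical $(\varepsilon+2\eta)$-center satisfies
$$|\widehat m-\mu|\le\big\{(1+2\eta)\kappa_{\varepsilon+2\eta}+C\sqrt\eta\big\}\Big\{\sigma+C\frac{\delta_n(t)}{\sqrt\eta}\Big\}.$$

(b) Split $n$ independent draws from $G$ into $k$ blocks of equal size, and replace at most $k/8$ observations arbitrarily. With probability at least $1-e^{-k/64}$, every log-optimal median of the block means satisfies $|\widehat m-\mu|\le C\delta_n(k)$.

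In part (a), the choice $\eta=\max(\varepsilon,8t/n)$ gives error $C\{\sigma\sqrt\varepsilon+\delta_n(t)\}$ whenever $\eta\le1/8$. If $\varepsilon>0$ is fixed and $\delta_n(t)/\sigma\to0$, letting $\eta\to0$ slowly gives $(1+o(1))\kappa_\varepsilon\sigma$.

The rate in part (b) is known for other estimators. What is new is that Minsker's geometric median of means attains it once the metric is selected by (5).

## 7 Conclusion

Under contamination and a variance constraint, scale selection on a product of Hadamard manifolds has an optimal solution. The log-optimal scale gives the geometric median the worst-case bias of the univariate median. With an estimated smoothing radius, it attains the minimax bias among all estimators.

The results have several limits. Optimality is in the worst case over a variance class, and narrower classes such as the Gaussian laws permit smaller bias. For the spectral family on a curved space, the spread involves every base point and not only the mean. We do not prove uniqueness of the log-optimal median, or of the $\varepsilon$-center for families that are not split, although the bounds hold for every solution. Positively curved factors, including the Bures–Wasserstein geometry, are not covered because (1) fails there. Extending Section 6 to curved factors also remains open.

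## Appendix A. Auxiliary empirical-process bounds

We use three standard facts from Boucheron et al. (2013, Chapters 6, 11 and 12).

- *Symmetrization and contraction.* The expected supremum of a centered empirical process is at most twice that of its Rademacher version. Composition with a $\Lambda$-Lipschitz function multiplies the latter by at most $\Lambda$.
- *Self-bounding inequality.* If $U$ is a supremum of sums of $[0,1]$-valued functions of independent variables, then $\Pr(U\ge EU+x)\le\exp\{-x^2/(2EU+2x/3)\}$. Hence $\sqrt U\le\sqrt{EU}+\sqrt t$ with probability at least $1-e^{-t}$.
- *Talagrand's inequality.* Consider functions bounded by $R$ and with variance at most $\sigma^2$. The supremum $S$ of their centered averages over $N$ i.i.d. draws is at most $C(ES+\sigma\sqrt{t/N}+Rt/N)$ with probability at least $1-e^{-t}$.

The truncation below follows Lugosi and Mendelson (2021). Depersin and Lecué (2022) use a related Gaussian reduction from trace-one matrices to vectors. Let $\phi_R$ denote clipping to $[-R,R]$.

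**Lemma 13 (Uniform truncated moments).** Let $X_1,\dots,X_N$ be i.i.d. and centered, with covariance $\Sigma\ne0$ and $\sigma^2=\|\Sigma\|_{\rm op}$. Let $0<\eta\le1/4$ and $0<t\le\eta N/4$. There is $R>0$ with
$$\sqrt\eta\,R\le\sigma+24\,\delta_N(t)/\sqrt\eta$$
such that each of the following has probability at least $1-e^{-t}$:
$$\sup_{W\succeq0,\ \operatorname{tr}W=1}\frac1N\sum_i\min(\|X_i\|_W,R)^2\le\eta R^2, \tag{11}$$
$$\sup_{|u|=1}\frac1N\sum_i\phi_R(\langle u,X_i\rangle)\le C\eta R. \tag{12}$$

**Proof.** Put $a=\sqrt{\operatorname{tr}\Sigma/N}$ and $\beta=\sqrt{t/(\eta N)}\le1/2$. Let $R$ be the positive root of
$$(1-\beta)^2\eta R^2=\sigma^2+6aR.$$
Then $\sqrt\eta R\le(1+2\beta)\sigma+24a/\sqrt\eta$, which gives the stated bound on $R$.

Let $e_i$ be independent random signs. For $g\sim N(0,W)$, we have $\|x\|_W=\sqrt{\pi/2}\,E|\langle g,x\rangle|$ and $E|g|\le1$. By contraction,
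$$E\sup_W\frac1N\sum_ie_i\|X_i\|_W\le\sqrt{\frac\pi2}\,E\sup_{|u|\le1}\frac1N\sum_ie_i|\langle u,X_i\rangle|\le\sqrt{\frac\pi2}\,a .$$
The function $\min(\cdot,R)^2$ is $2R$-Lipschitz on $[0,\infty)$, and $E\|X_1\|_W^2\le\sigma^2$. The left side of (11) therefore has mean at most $\sigma^2+6aR$. Let $U$ be that left side multiplied by $N/R^2$. Then $\sqrt{EU}+\sqrt t\le\sqrt{\eta N}$, and the self-bounding inequality proves (11).

For (12), we have $|E\phi_R(\langle u,X_1\rangle)|\le\sigma^2/R\le\eta R$. The expected centered supremum is at most $2a\le\eta R$. Both $\sigma\sqrt{t/N}$ and $Rt/N$ are at most $\eta R$. Talagrand's inequality completes the proof. ∎

## Appendix B. Proofs

**Proof of Lemma 2.** By invariance, $\|v\|=\mathsf N(v_0,|v_1|,\dots,|v_K|)$ for a norm $\mathsf N$ that is even in each of its last $K$ arguments. Being convex, $\mathsf N$ is nondecreasing in each of them on $[0,\infty)$. Thus
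$$D(m,z)=\mathsf N\big(z_0-m_0,d_1(m_1,z_1),\dots,d_K(m_K,z_K)\big)$$
is a metric with the stated behavior along geodesics.

Applying (1) on each factor gives $\|\log_mz-\log_mz'\|\le D(z,z')$. The mean minimizes mean squared deviation, so
$$v_G(m,W)\le E_G\|\log_mZ-\log_m\mu_G\|_W^2\le E_GD(\mu_G,Z)^2 .$$

Square (1) for the pair $(z,m')$ at base point $m$, and for the pair $(z,m)$ at base point $m'$. Adding the two inequalities gives
$$\langle\log_mz,\log_mm'\rangle+\langle\log_{m'}z,\log_{m'}m\rangle\ge d(m,m')^2. \tag{13}$$
Take $m'=\mu_G$ and integrate against $G$. This gives the first inequality in (2).

The same argument on $M_j$ shows that the $j$th component of $b_G(m)$ has length at least $d_j(m_j,\mu_{G,j})$. The flat components of $b_G(m)$ and $\log_m\mu_G$ coincide. Monotonicity of $\mathsf N$ now gives the second inequality. ∎

**Proof of Proposition 3.** Normalize $\sum_jw_j=1$. The medians are unique because the laws are not supported on a line.

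(a) Choose $j$ with $w_j\le1/K$, and let $z=\sqrt K\,e_j$, where $e_j$ is the $j$th basis vector. By symmetry, $m=te_j$. If $t\ge\sqrt K$, the claim holds. Otherwise the median equation is
$$\frac{1-\varepsilon}2\{f(t-1)+f(t+1)\}=\frac{\varepsilon}{\sqrt{w_j}},\qquad f(x)=\frac{x}{(1-w_j+w_jx^2)^{1/2}} .$$
The function $f$ is odd, and $0<f'\le(1-w_j)^{-1/2}$. Hence $t\ge\varepsilon\sqrt{(1-w_j)/w_j}\ge\varepsilon\sqrt{K-1}$.

(b) The median lies in $[-1,1]^K$. Reflecting a negative coordinate preserves the contribution of $G$ to the objective and reduces the distance to $z$. Hence $m\in[0,1]^K$.

If $m=z$, the claim holds. Otherwise $\rho=d_w(m,z)>0$ is the smallest distance from $m$ to a vertex of the cube, and
$$(1-\varepsilon)E_G\frac{m_j-Z_j}{d_w(m,Z)}=\varepsilon\frac{1-m_j}{\rho}.$$
Pair the vertices that differ only in coordinate $j$. Their distances from $m$ satisfy $\rho\le r_+\le r_-$, where the subscript is the sign of that coordinate. Therefore
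$$\frac12\Big(\frac{m_j-1}{r_+}+\frac{m_j+1}{r_-}\Big)\le\frac{m_j}{r_-}\le\frac{m_j}\rho .$$
It follows that $(1-\varepsilon)m_j\ge\varepsilon(1-m_j)$, so $m_j\ge\varepsilon$ for every $j$. ∎

**Proof of Lemma 4.** (a) The function $J$ is upper semicontinuous by Fatou's lemma, and it is finite at a positive definite scale. It therefore attains a finite maximum at some $W$.

Let $Q$ be the ratio inside the expectation in (4). Comparison with $(1-t)W+tV$ gives
$$E\big[t^{-1}\log\{1+t(Q-1)\}\big]\le0 .$$
For $t\le1/2$, the integrand is at least $-2\log2$, and it increases to $Q-1$ as $t\downarrow0$. Monotone convergence gives (4). The converse follows from $\log Q\le Q-1$.

If two maximizers give $r$ and $r'$, then (4) yields $E[r^2/r'^2+r'^2/r^2]\le2$. This forces $r=r'$ almost surely.

(b) Let $(m_k,s_k)\to(m,s)$ with $s>0$, and let $W_k$ be log-optimal at $(m_k,s_k)$. Along any subsequence with $W_k\to W$, Fatou's lemma shows that $W$ satisfies (4) at $(m,s)$.

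The integrands converge pointwise along this subsequence. Condition (4) with a positive definite $V$ bounds $y_k/r_k$ in $L^2(P)$. Also $|\omega_ky_k|\le s_k|y_k|/r_k$ and $0\le\omega_k\le1$. Uniform integrability gives convergence of the three expectations. By (a), their limits do not depend on the subsequence.

(c) Since $1-\omega\le\|y\|^2/(s^2+\|y\|^2)$, we have $\tau\to0$ as $s\to\infty$. For a positive definite $V\in\mathcal W$, (4) gives $E[\omega\|y\|_V^2]\le s^2$. Hence, for each $a>0$,
$$P(\{m\})\le E\omega\le P(\|y\|_V\le a)+s^2/a^2 .$$
This gives the limit as $s\to0$.

For $\lambda>0$, put
$$f_W(\lambda)=E\log\frac{1+\lambda\|y\|_W^2}{1+\|y\|^2},\qquad f(\lambda)=\max_{W\in\mathcal W}f_W(\lambda).$$
The function $f$ is finite. It is concave because the set $\{(\lambda,\lambda W):\lambda>0,\ W\in\mathcal W\}$ is convex.

If $W$ is log-optimal at $(m,s)$, then $f_W$ is a differentiable minorant of $f$ that touches it at $\lambda=s^{-2}$. Thus $f$ is differentiable there, and $\lambda f'(\lambda)=\tau(m,s)$. Concavity shows that $s^2\tau=f'(s^{-2})$ is nondecreasing in $s$.

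If $\|y\|_W=0$ almost surely, (4) would force $P=\delta_m$. So $u\mapsto f_W(e^u)$ is strictly convex. It follows that $u\mapsto f(e^u)$ lies strictly above each of its tangent lines away from the point of contact. Its derivative, which is $\tau$, is therefore strictly increasing in $u=-2\log s$. ∎

**Proof of Theorem 5.**

*Step 1: an inequality.* Let $G$ be an $\varepsilon$-inlier law of $P$. Fix $m$, $W\in\mathcal W$ and $s\ge0$. Write $b=b_G(m)$, $v=v_G(m,W)$ and $r=(s^2+\|y\|_W^2)^{1/2}$. Suppose that $y=r\psi$, that (5) holds, and that $E\psi=-\lambda b$ for some $\lambda\ge0$. We claim that
$$(1-2\varepsilon)\|b\|^2\le v+\varepsilon s^2. \tag{14}$$

We may assume $\Delta=\|b\|>0$. Choose $V\in\mathcal W$ with $\|b\|_V=\Delta$, and set $\xi=\langle b,\psi\rangle_V/\Delta$. Then
$$E\xi\le0,\qquad E\xi^2\le1,\qquad E_G[r\xi]=\Delta .$$
Put $g=dG/dP\le(1-\varepsilon)^{-1}$ and $\bar r=E_Gr$. We have $\Delta\le E[(gr-\bar r)\xi]$, so Cauchy–Schwarz gives
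$$\Delta^2\le E[g^2r^2]-\bar r^2\le\operatorname{Var}_G(r)+\frac{\varepsilon}{1-\varepsilon}E_Gr^2 .$$
The variable $r$ is a $1$-Lipschitz function of $y$ for $\|\cdot\|_W$, so $\operatorname{Var}_G(r)\le v$. Also
$$E_Gr^2=s^2+v+\|b\|_W^2\le s^2+v+\Delta^2 .$$
Substituting and multiplying by $1-\varepsilon$ proves (14). Taking $s=\lambda=0$ and using (2) proves part (b).

*Step 2: a criterion for zeros.* Let $G$ have compact support, and let $\Phi$ be a continuous vector field on $\mathcal M$. We claim that $\Phi$ has a zero whenever the set
$$\{m:\ \Phi(m)=-\lambda b_G(m)\text{ for some }\lambda\ge0\} \tag{15}$$
is bounded.

On a sufficiently large geodesic sphere about $\mu_G$, the linear homotopy from $\Phi$ to $b_G$ does not vanish. By (2), $b_G$ points strictly inward on that sphere. Thus $\Phi$ has degree $\pm1$ there. The enclosed ball is diffeomorphic to a Euclidean ball, so it contains a zero of $\Phi$.

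*Step 3: existence.* Let $G$ be $P$ conditioned on a closed ball of probability at least $3/4$. For $0<s\le1$, define $\Phi_s(m)=E[y/r]$, using a log-optimal scale at $(m,s)$. This field is continuous by Lemma 4, and $\psi=y/r$ satisfies (5) by (4).

By (14) with $\varepsilon=1/4$, and by (2), the sets (15) for the fields $\Phi_s$ lie in one compact set. Step 2 gives a zero $m_s$ of $\Phi_s$ in that set, with scale $W_s$ and score $\psi_s$.

The scores are bounded in $L^2(P)$. Along a sequence $s\downarrow0$, we may assume that $m_s\to m$, $W_s\to W$, and $\psi_s\to\psi$ weakly in $L^2(P)$. Then $E\psi=0$, and (5) holds by weak lower semicontinuity.

On compact sets, $\log_{m_s}z\to\log_mz$ and $r_s(z)\to\|\log_mz\|_W$ uniformly. Passing to the weak limit in $\log_{m_s}Z=r_s\psi_s$ gives $y=\|y\|_W\psi$ almost surely.

On $\{Z\ne m\}$, this identity forces $\|y\|_W>0$ and $\|\psi\|_W=1$. If $m$ is an atom, (5) with $V=W$ then gives $\|\psi(m)\|_W\le1$. Thus (3) holds, which proves part (a).

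*Step 4: the lower bound.* An atom $z$ of mass greater than $1/2$ is the only possible $W$-median. Indeed, at any other point, (3) would give $\|\psi(z)\|_W=1$ and $\|E\psi\|_W\ge2P(\{z\})-1>0$.

Take a geodesic $\gamma$ with $\|\dot\gamma(0)\|=1$. Put $\theta_0=(1-2\varepsilon)/(2-2\varepsilon)$. For $\theta_0<\theta<1$, let $a=\{\theta(1-\theta)\}^{-1/2}$ and
$$G=\theta\delta_{\gamma(0)}+(1-\theta)\delta_{\gamma(a)},\qquad P=(1-\varepsilon)G+\varepsilon\delta_{\gamma(0)} .$$
Then $\mu_G=\gamma((1-\theta)a)$, and $\sigma(G)\le1$ by Lemma 2. Since $P(\{\gamma(0)\})>1/2$, we have $T(P)=\gamma(0)$. The squared error is $(1-\theta)/\theta$, which tends to $1/(1-2\varepsilon)$ as $\theta\downarrow\theta_0$. ∎

**Proof of Lemma 6.** Put $h=(1-\varepsilon)\,dG/dP$. Then $0\le h\le1$ and $Eh=E\omega=1-\varepsilon$. Hence
$$E\frac{(h-\omega)^2}{\omega}=E\frac{h^2}{\omega}-Eh\le E\Big[h\Big(\frac1\omega-1\Big)\Big]=\frac{1-\varepsilon}{s^2}\,E_G\|y\|_W^2 .$$
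For every $V\in\mathcal W$, Cauchy–Schwarz and (8) give
$$\|E[(h-\omega)y]\|_V^2\le E\frac{(h-\omega)^2}{\omega}\;E[\omega\|y\|_V^2]\le\varepsilon(1-\varepsilon)\,E_G\|y\|_W^2 .$$
The left side equals $(1-\varepsilon)^2\|b_G(m)-c(m)\|_V^2$. On the right, $E_G\|y\|_W^2\le v_G(m,W)+\|b_G(m)\|^2$. Maximizing over $V$ proves (9). ∎

**Proof of Theorem 7.**

*Upper bound.* Write $b=b_G(m)$. If (7)–(8) hold, then $c(m)=0$, and (9) rearranges to
$$\|b\|^2\le\kappa_\varepsilon^2\,v_G(m,W). \tag{16}$$
Suppose instead that $m$ is an atom of mass at least $1-\varepsilon$. Then $G(Z\ne m)\le q$, where $q=\varepsilon/(1-\varepsilon)$. For every $V\in\mathcal W$, Cauchy–Schwarz gives $\|b\|_V^2\le q\{v_G(m,V)+\|b\|_V^2\}$, and hence
$$\|b\|_V^2\le\kappa_\varepsilon^2\,v_G(m,V). \tag{17}$$
In both cases, (10) follows from (2).

*Existence.* We may assume that every atom has mass less than $1-\varepsilon$. By Lemma 4(c), each $m$ has a unique $s(m)$ with $\tau(m,s(m))=\varepsilon$. Since $\tau$ is continuous and strictly monotone in $s$, the function $s(m)$ is continuous. So $c(m)$ is a continuous vector field.

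Let $G$ be $P$ conditioned on a closed ball of probability at least $1-\varepsilon$. If $c(m)=-\lambda b_G(m)$ with $\lambda\ge0$, then $\|b_G(m)\|\le\|c(m)-b_G(m)\|$. By (9) and (2), this implies $D(m,\mu_G)\le\kappa_\varepsilon\sigma(G)$. Step 2 of the proof of Theorem 5 now gives a zero of $c$.

*Lower bound.* Take a geodesic $\gamma$ with $\|\dot\gamma(0)\|=1$, and let $a=\{q(1-q)\}^{-1/2}$. Define
$$P=(1-2\varepsilon)\delta_{\gamma(0)}+\varepsilon\delta_{\gamma(a)}+\varepsilon\delta_{\gamma(-a)},\qquad G_\pm=(1-q)\delta_{\gamma(0)}+q\delta_{\gamma(\pm a)}. \tag{18}$$
Both $G_\pm$ are $\varepsilon$-inlier laws of $P$, and $\sigma(G_\pm)\le1$. Their means are $\gamma(\pm qa)=\gamma(\pm\kappa_\varepsilon)$, which are at $D$-distance $2\kappa_\varepsilon$. Every value of $T(P)$ is at distance at least $\kappa_\varepsilon$ from one of them. ∎

**Proof of Corollary 8.** The stated family satisfies Assumption 1 with $K=0$. We first check that $\|u\|\le1$ implies $uu^\top\in\mathcal C$.

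If $uu^\top\notin\mathcal C$, then $uu^\top$ lies outside the closed convex set $\{A-S:A\in\mathcal C,\ S\succeq0\}$. A strictly separating symmetric matrix $W$ must be positive semidefinite, and it satisfies
$$u^\top Wu>\max_{A\in\mathcal C}\operatorname{tr}(WA)>0 .$$
Rescaling $W$ shows that $\|u\|>1$.

If $\operatorname{Cov}(G)\in\mathcal C$, then $\sigma(G)\le1$. By (10), the error of the $\varepsilon$-center is $\kappa_\varepsilon u$ for some $u$ with $uu^\top\in\mathcal C$. This proves the upper bound.

Conversely, let $uu^\top\in\mathcal C$ and use (18) with $\gamma(t)=tu$. The laws $G_\pm$ have covariance $uu^\top$ and means $\pm\kappa_\varepsilon u$. Since $\ell$ is even and quasiconvex, every $x$ satisfies
$$\max\{\ell(x-\kappa_\varepsilon u),\ell(x+\kappa_\varepsilon u)\}\ge\ell(\kappa_\varepsilon u).\qquad∎$$

**Proof of Corollary 9.** Let $G'$ be the measure $P\wedge G$, normalized to have mass one. Then $(1-\varepsilon)G'\le P$ and $(1-\varepsilon)G'\le G$. The second inequality gives
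$$\sigma(G')^2\le\frac{\sigma(G)^2}{1-\varepsilon},\qquad E_G\Big(\frac{dG'}{dG}-1\Big)^2\le\frac{\varepsilon}{1-\varepsilon}.$$
Apply Cauchy–Schwarz to the identity
$$b_{G'}(m)-b_G(m)=E_G\Big[\Big(\frac{dG'}{dG}-1\Big)\{y-b_G(m)\}\Big],$$
and apply (10) to $G'$. Together these give
$$\|b_G(m)\|\le\frac{\kappa_\varepsilon+\sqrt\varepsilon}{\sqrt{1-\varepsilon}}\,\sigma(G).$$
By (2), this is the first claim. The second follows from $(1+\sqrt{1-2\varepsilon})^2\le4(1-\varepsilon)$. ∎

**Proof of Theorem 10.** The first inequality is the log-optimality of $W$, which also shows that $L(m,s;W)$ is finite. The second rests on the convexity of hyperbolic Busemann functions, as for the conformal barycenter of Douady and Earle (1986). We give the calculation.

Put $x=W^{1/2}y/s$, $a=W^{1/2}(\log_mm')/s$ and $t=s'/s$. Because $W$ is split, (1) on each factor gives $d_W(m',Z)\ge s|x-a|$. Hence
$$L(m',s';W)-L(m,s;W)\ge E\log\frac{t^2+|x-a|^2}{t(1+|x|^2)}+(1-2\varepsilon)\log\frac1t. \tag{19}$$
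Define unit vectors in $\mathbb R^{p+1}$ by
$$\nu(x)=\frac{(2x,\ 1-|x|^2)}{1+|x|^2},\qquad \nu_\infty=(0,-1).$$
Since $\omega=1/(1+|x|^2)$, equations (7)–(8) give
$$E\nu(x)+(1-2\varepsilon)\nu_\infty=0. \tag{20}$$

Put $A=t^2+|a|^2$. There are $\rho\ge0$ and a unit vector $e$ with
$$\cosh\rho=\frac{A+1}{2t},\qquad e\sinh\rho=\frac1t\Big(-a,\frac{A-1}2\Big).$$
The arguments of the two logarithms in (19) equal $\cosh\rho+\langle e,\nu\rangle\sinh\rho$, with $\nu=\nu(x)$ and $\nu=\nu_\infty$ respectively. For $|u|\le1$, concavity of the logarithm gives
$$\log(\cosh\rho+u\sinh\rho)\ge u\rho,$$
with equality only if $\rho=0$ or $|u|=1$. By (20), the right side of (19) is nonnegative.

If it vanished with $\rho>0$, we would have $e=\pm\nu_\infty$ and $\nu(x)=\pm e$ almost surely. Then $x=0$ almost surely, contradicting $E\omega<1$. Equality therefore forces $\rho=0$, that is, $s'=s$ and $d_W(m,m')=0$.

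Now let $(m',s',W')$ be a second solution. The saddle inequalities give
$$L(m,s;W)\le L(m',s';W)\le L(m',s';W')\le L(m,s;W')\le L(m,s;W),$$
so equality holds throughout. Hence $s=s'$ and $d_W(m,\cdot)=d_W(m',\cdot)$. Also, both $W$ and $W'$ are log-optimal at $(m',s)$. By Lemma 4(a), the two solutions have the same weights. Integrating (13) against $\omega\,dP$ and using (7) at both points gives $m=m'$. ∎

**Proof of Theorem 11.** (a) In Euclidean space, $c(m_t)-b_G(m_t)=m_{t+1}-\mu_G$. With $q=\varepsilon/(1-\varepsilon)$, Lemma 6 gives
$$\|m_{t+1}-\mu_G\|^2\le q\{\sigma(G)^2+\|m_t-\mu_G\|^2\}. \tag{21}$$
Iterate this inequality and use $q/(1-q)=\kappa_\varepsilon^2$.

(b) If some point has multiplicity at least $(1-\varepsilon)n$, return it. Otherwise, start from a data point and run the iteration approximately, as follows.

Fix rational $m$ and $s$. The ellipsoid method maximizes the concave function $\sum_i\log(s^2+\|y_i\|_W^2)$ over trace-one scales to accuracy $\beta<1$. Its running time is polynomial in the input length and $\log(1/\beta)$ (Grötschel et al. 1988).

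Let $Q_i$ be the ratio of the computed value of $r_i^2$ to the optimal value. By (4), $\sum_i(Q_i-1)\le0$, so
$$\sum_i(Q_i-1-\log Q_i)\le\beta .$$
Each term is nonnegative, and hence $|Q_i-1|\le C\sqrt\beta$. The weights, the value $\tau(m,s)$ and the weighted mean can thus be computed to polynomially many bits.

We next locate $s$. We have $\tau\le\max_i|y_i|^2/s^2$. Condition (4) with $V=y_iy_i^\top/|y_i|^2$ gives $\omega_i|y_i|^2\le ns^2$, and at least $\varepsilon n+1$ of the $y_i$ are nonzero. These bounds give an interval of polynomial length in $\log s$, with $\tau>\varepsilon+1/(2n)$ at one end and $\tau<\varepsilon$ at the other.

By Lemma 4(c), $\tau$ is monotone and $2$-Lipschitz in $\log s$. For $\beta<1/(4n)$, bisection therefore finds $s$ with $\varepsilon\le\tau\le\varepsilon+\beta$ in polynomial time.

Every $\varepsilon$-inlier law is a $\tau$-inlier law. The weighted mean at this $s$ therefore satisfies (21) with $\tau$ in place of $\varepsilon$. Round each iterate to a fixed polynomial number of bits.

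The iterates stay within distance one of the convex hull of the data, and $\sigma(G)$ is at most the diameter of that hull. Polynomially many bits thus suffice to make the total additive error in (21) at most $\zeta^2/(2n)$. Since $q\le1-1/n$, these errors accumulate to at most $\zeta^2/2$. After polynomially many steps, the initial error also contributes at most $\zeta^2/2$. ∎

**Proof of Theorem 12.** Assume $\mu=0$. Choose a unit vector $u$ with $\langle u,\widehat m\rangle=|\widehat m|$, and let $W$ be the scale attached to $\widehat m$. If the center in part (a) is given by the atom convention, take $W=uu^\top$.

(a) Since $N\ge n/2$, Lemma 13 applies to the draws $X_1,\dots,X_N$ from $G$. Work on the event where (11) and (12) hold. Define
$$I=\{i:\ \|X_i\|_W\le R,\ |\langle u,X_i\rangle|\le R\}.$$
Applying (11) to $W$ and to $uu^\top$ gives
$$|I|\ge(1-2\eta)N\ge(1-\varepsilon-2\eta)n .$$
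The empirical law $G'$ of the points indexed by $I$ is therefore an $(\varepsilon+2\eta)$-inlier law of the data. By (11) and (12),
$$v_{G'}(\widehat m,W)\le\frac{\eta R^2}{1-2\eta},\qquad \langle u,\mu_{G'}\rangle\le\frac{C\eta R+2\eta R}{1-2\eta}.$$
Use (16), or (17) in the atom case, together with $(1-2\eta)^{-1/2}\le1+2\eta$ for $\eta\le1/4$. This gives
$$|\widehat m|=\langle u,\widehat m-\mu_{G'}\rangle+\langle u,\mu_{G'}\rangle\le\big\{(1+2\eta)\kappa_{\varepsilon+2\eta}+C\sqrt\eta\big\}\sqrt\eta\,R .$$
The bound on $R$ in Lemma 13 finishes the proof.

(b) Apply Lemma 13 to the $k$ block means before replacement, with $\eta=1/16$ and $t=k/64$. Their covariance is $k\Sigma/n$, so $R\le C\delta_n(k)$.

On the event (11), at least $3k/4$ block means are unaltered and have seminorm at most $R$ for both $W$ and $uu^\top$. Their empirical law $G'$ is a $1/4$-inlier law of the observed block means. It satisfies $v_{G'}(\widehat m,W)\le R^2$ and $\langle u,\mu_{G'}\rangle\le R$. The first inequality in (6) gives $|\widehat m|\le(1+\sqrt2)R$. ∎
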